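# A Geometric-Mean Limit for Memoryless Control of Large Networked Storage with Noisy Meters

Claude

*Autonomous unpublished manuscript*

**Abstract**—Grids that depend on wind and solar power need storage controllers that work without a statistical model. The Online Modified Greedy (OMG) algorithm of Qin, Chow, Yang and Rajagopal is one. It keeps no memory, and its sub-optimality bound is a sum of $n$ terms, one per bus. This paper determines how far memoryless, distribution-free controllers can lower that bound. We consider ideal storage on any DC network as capacity grows, i.i.d. disturbances with a unique shadow price, and level meters with small noise. If each bus reads only its own meter, and charging and discharging limits are equal, even the leading constant of the sum cannot be improved. Suppose instead that each bus of a connected network also reads its neighbors' meters and hears a common one-bit alarm. Then the sum can be replaced by $n$ times the geometric mean of its terms, up to a factor that tends to one as the noise vanishes. The gain is unbounded for dissimilar storages. For a worst-case convex cost, no memoryless distribution-free controller does better, even a centralized one. The upper bound lets neighbors hold digits of each other's prices in their storage levels. The lower bound uses optimal transport.

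## I. Introduction

Storage lets a grid absorb fluctuations in renewable supply. The statistics of those fluctuations are rarely known well, particularly across many buses. It is therefore useful to have operating rules that need only the current measurements, and to know what such simplicity must cost.

Qin, Chow, Yang and Rajagopal [1] gave such a rule for storage networks, extending their single-bus work [2]. In their OMG algorithm, each bus converts its storage level into a price for stored energy, and the network is dispatched greedily at those prices. For ideal storages with symmetric power limits and capacities proportional to $N$, they bound the sub-optimality by $(b_1+\dots+b_n+o(1))/N$, where $b_i$ depends only on bus $i$. We ask whether these terms have to add.

Earlier work on this type of guarantee follows two lines. The first gives upper bounds. Lyapunov optimization [3] yields gaps inversely proportional to capacity for a single storage [4] and for closed networks [5]. Huang and Neely [6] showed that the backlog in such algorithms concentrates near a scaled Lagrange multiplier, assumed unique. Learning the multiplier from stored statistics gives better trade-offs under further assumptions [7].

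The second line gives lower bounds. These concern known statistics [8]–[10], regret against adversarial sequences [11], or finite-time queue lengths [12]. Closer in spirit are limits on finite-state estimation [13] and on scheduling with noisy information and little memory [14]. We know of no earlier result that identifies the best constant for a storage network, or its dependence on which meters each bus can read.

This paper makes three contributions. All concern memoryless, distribution-free controllers of ideal storage under i.i.d. disturbances, with noisy meters and $N\to\infty$.

First, we construct a controller whose constant approaches $n(b_1\cdots b_n)^{1/n}$ on every connected network as the noise vanishes. It uses only the readings of neighbors and a common alarm bit. The guarantee holds for each disturbance law with a unique shadow price.

Second, we prove that for a worst-case convex cost no controller in this class has a smaller constant, however small the noise and even if every bus reads every meter.

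Third, both bounds extend to any undirected graph of meter sharing, with one geometric mean for each connected component. With no sharing the limit is $b_1+\dots+b_n$. The bound of [1] is thus optimal for its information pattern.

The upper bound is asymptotic for each law, whereas the bound of [1] holds for all laws at finite capacity. The lower bound does not cover controllers that keep a history. Our trapping argument follows [6], [15]. Our use of the Brenier map is adapted from the transport proof of the isoperimetric inequality, which goes back to Gromov (see [18]).

Section II sets up the model. Section III presents the algorithm and Section IV the lower bound. Section V gives examples and Section VI lists open questions. The two main proofs are in the appendices.

## II. Problem Formulation

### A. Centralized Problem

We use the model of [1] with ideal storage at each of $n\ge2$ buses. The levels obey $s(t+1)=s(t)+u(t)$, with

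$$s(t)\in\mathcal S_N=\prod_i[0,NS_i],\qquad u(t)\in\mathcal U=\prod_i[-U_i^-,U_i^+].$$

The numbers $S_i,U_i^\pm$ are positive and fixed, and the initial level is arbitrary. Put $v=\min_i\min(U_i^-,U_i^+)$ and $\sigma_i^2=U_i^-U_i^+$.

The disturbance $\omega=(\delta,p)$ consists of net supplies and prices, and is observed before $u$ is chosen. Let $\mathcal Z$ be the polytope of net export vectors of the DC flows that respect the finite line limits. With flows chosen optimally, the cost of one period is

$$G(u,\omega)=\min_{z\in\mathcal Z}\sum_i g_i(u_i+z_i-\delta_i;\,p_i).$$

**Assumption 1.** The following hold throughout.

- **A1.** The disturbances are i.i.d. over time, with law $P$ on a fixed compact set $\Omega$.
- **A2.** Each $g_i$ is continuous, and is convex in its first argument with slopes in $[\underline D_i,\overline D_i]$, where $\Delta_i=\overline D_i-\underline D_i>0$.

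The cost of a policy is $J_N=\limsup_{T\to\infty}T^{-1}\,\mathbb E\sum_{t\le T}G(u(t),\omega(t))$. Let $J_N^\star$ be its infimum over feasible causal policies, which may be randomized and may know $P$ and the exact levels. Define

$$q(\pi)=\mathbb E\min_{u\in\mathcal U}\,[G(u,\omega)-\pi\cdot u],\qquad q^\star=\max_\pi q(\pi).$$

The function $q$ is concave. It is strictly decreasing in $\pi_i$ above $\overline D_i$ and strictly increasing below $\underline D_i$, so its maximizers lie in $\mathcal D=\prod_i[\underline D_i,\overline D_i]$. Since $\sum_t u(t)$ is bounded, $J_N^\star\ge q^\star$.

**Definition 1.** The law $P$ is *regular* if $q$ has a unique maximizer $\pi^\star$, called the shadow price.

For example, with costs $g_i=p_ir$, the law is regular if each $p_i$ has a positive density on $[\underline D_i,\overline D_i]$.

In this setting, Theorem 1 of [1] bounds the sub-optimality of OMG by

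$$\sum_i\frac{\max(U_i^-,U_i^+)^2\,\Delta_i}{2(NS_i-U_i^--U_i^+)}.$$

When $U_i^-=U_i^+$, this equals $(\sum_i b_i+o(1))/N$, where

$$b_i=\frac{\sigma_i^2\Delta_i}{2S_i}.$$

### B. Memoryless Distributed Control

The meters report $y(t)=s(t)+e(t)$, with $e(t)$ uniform on $[-h,h]^n$. The buses may also use shared randomness $\zeta(t)$. The sequences $e$, $\zeta$ and $\omega$ are i.i.d. and mutually independent. An undirected graph $H$ on the buses specifies which meters are shared. It may be the power network itself.

**Definition 2.** An *$H$-controller* acts as follows in each period.

1. An alarm bit is computed from $(y,\zeta)$. If the alarm is raised, $u$ is a function of $(y,\zeta)$ alone.
2. Otherwise each bus $i$ chooses a closed proper convex function $\varphi_i$ on $[-U_i^-,U_i^+]$. The choice may depend on $\omega$, on $\zeta$, and on the readings of $i$ and its neighbors in $H$. The action is the least-norm solution of
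$$\underset{u\in\mathcal U}{\text{minimize}}\quad G(u,\omega)+\sum_i\varphi_i(u_i).\tag{1}$$

The rules are measurable, are defined for all readings, and keep the levels in $\mathcal S_N$. They may depend on $N$ and on all problem data except $P$. They do not depend on $t$.

OMG has this form, with no edges in $H$, no alarm, and linear $\varphi_i$; a margin of order $h$ keeps it feasible under noise. If $H$ is complete, every randomized rule $(y,\omega)\mapsto u$ has this form, because $\varphi_i$ may be finite at a single point.

**Remark 1 (Meter Noise).** An exactly known real level could carry a record of the past in its low-order digits. Noise rules this out. Any fixed $h>0$ suffices for our lower bound.

For a family of controllers indexed by $N$, define the *sub-optimality constant*

$$R=\sup_{P\text{ regular}}\ \limsup_{N\to\infty}N\,(J_N-J_N^\star).$$

Let the *clusters* $V_1,\dots,V_L$ be the connected components of $H$, and let $n_\ell=|V_\ell|$. Our bounds are stated in terms of

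$$B(H)=\sum_{\ell=1}^L n_\ell\,\bar b_\ell,\qquad \bar b_\ell=\Big(\prod_{i\in V_\ell}b_i\Big)^{1/n_\ell}.$$

## III. Tiled Modified Greedy Algorithm

### A. Algorithm

The term $b_i$ is proportional to the slope with which OMG maps levels to prices. A bus that knew its shadow price to within a factor $K$ of its price range could use a slope $K$ times smaller. The Tiled Modified Greedy (TMG) algorithm keeps this information in the coarse position of a neighbor's level. The neighbor's own slope becomes $K$ times larger, and it can pass that burden on in the same way.

**Input Data.** The algorithm needs $H$, $h$, the storage parameters and the slope bounds.

**Offline Phase.** Choose $\varepsilon\in(0,1/4)$ and an integer $K_{ik}\ge1$ for each ordered pair of neighbors. The pair $(i,k)$ has a *digit* $a_{ik}\in\{1,\dots,K_{ik}\}$, which belongs to bus $i$ and is held by bus $k$. With products over the neighbors of $i$, put

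$$K_i=\prod_kK_{ik},\qquad m_i=\prod_kK_{ki}.$$

- Cut $[\underline D_i,\overline D_i]$ into $K_i$ equal pieces, labeled by the tuples $(a_{ik})_k$. Extend each piece at both ends by $\varepsilon$ times its length. These are the *price intervals*.
- Cut $[0,NS_i]$ into $m_i$ equal pieces, labeled by the tuples $(a_{ki})_k$. Shorten each piece at both ends by $\varepsilon$ times its length. These closed intervals are the *level intervals*, and the parts removed form the *gaps*.

A *tile* is a product of level intervals, one per bus.

**Online Phase.** The alarm is raised when $y$ lies in no tile. In that case draw $u$ uniformly from $[-v,v]^n$, and replace $u_i$ by zero if $y_i+u_i\notin[h,NS_i-h]$.

Otherwise bus $i$ reads each digit $a_{ik}$ from the label of the level interval containing $y_k$. These digits select one of its price intervals. The bus maps its own current level interval onto that price interval by the decreasing affine bijection, and lets $\pi_i$ be the image of $y_i$. It then submits $\varphi_i(u_i)=-\pi_iu_i$.

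The resulting program (1) has the same form as the OMG program, so the distributed solver of [1] applies to it.

### B. Performance Guarantees

**Theorem 1 (Performance).** *Let $0\le h<v/16$. For all large $N$, TMG is a feasible $H$-controller. For every regular $P$,*

$$\limsup_{N\to\infty}N\,(J_N-q^\star)\le\Big(1+\frac{2h}v\Big)\frac{1+2\varepsilon}{1-2\varepsilon}\sum_ib_i\frac{m_i}{K_i}.\tag{2}$$

Appendix A contains the proof. It also shows that a finite horizon $T$ adds at most $N^C/T$ to the bound on the average cost, with $C$ independent of $N$ and $T$. We next minimize (2).

**Lemma 2 (Choice of Digits).** *The infimum of $\sum_ib_im_i/K_i$ over the integers $K_{ik}$ is $B(H)$.*

*Proof.* Within each cluster $\prod m_i=\prod K_i$, so the arithmetic–geometric mean inequality bounds the sum below by $B(H)$.

Conversely, the numbers $\log(\bar b_\ell/b_i)$ sum to zero over $V_\ell$. On a spanning tree of the cluster there is therefore a flow $f_{ki}=-f_{ik}$ with $\sum_kf_{ki}=\log(\bar b_\ell/b_i)$. Choose $K_{ki}/K_{ik}$ close to $e^{f_{ki}}$ on tree edges, and set both integers to one on other edges. Then every $b_im_i/K_i$ is as close to $\bar b_\ell$ as desired. ∎

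**Lemma 3 (Known Law).** *For regular $P$, $J_N^\star-q^\star=o(1/N)$.*

*Proof.* The proof of Theorem 1 requires of the box that is cut into price intervals only that it contain $\pi^\star$. A policy that knows $P$ can use a cube of side $w$ centered at $\pi^\star$, with a single tile. The right side of (2) is then $O(w)$, and $w$ is arbitrary. ∎

## IV. Lower Bound Via Optimal Transport

Consider the costs

$$g_i(r;p_i)=\max(\underline D_ir,\;p_ir),\qquad p\in\mathcal D.\tag{3}$$

When $\underline D_i=0$, shortfalls are bought at the current price and surpluses are curtailed for free. Let $\Omega=[-\bar\delta,\bar\delta]^n\times\mathcal D$, where

$$\bar\delta\ge\max_{u\in\mathcal U}\|u\|_\infty+\max_{z\in\mathcal Z}\|z\|_\infty .$$

**Theorem 4 (Lower Bound).** *Take any network, any storage parameters, any $H$ and any $h>0$. With the costs (3) and this $\Omega$, every family of $H$-controllers has $R\ge B(H)$.*

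The proof is in Appendix B. Its idea is that laws with different shadow prices call for different responses to the same observed price. A memoryless controller can respond differently only from different levels, so each law needs its own region of $\mathcal S_N$. Some region must have small volume. Keeping a random walk inside it has a cost that can be bounded below in terms of that volume, whatever the shape of the region.

For these costs and $0<h<v/16$, Theorems 1 and 4 and Lemma 2 give

$$B(H)\ \le\ \inf_{H\text{-controllers}}R\ \le\ \Big(1+\frac{2h}{v}\Big)B(H).$$

**Remark 2 (Special Cases).**

- If $H$ has no edges, $B(H)=\sum_ib_i$. For symmetric power limits, no other modification of the local objectives improves the leading constant of [1].
- If $H$ is connected, $B(H)=n(b_1\cdots b_n)^{1/n}$. As $h\to0$, sharing along a spanning tree is as good as reading every meter.
- If all $b_i$ are equal, $B(H)=\sum_ib_i$ for every $H$. For symmetric power limits, the constant of [1] is then optimal even among centralized memoryless controllers.

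## V. Examples

The following examples evaluate the limiting constants as $h,\varepsilon\to0$. They are not simulations.

### A. Two Dissimilar Storages

The battery and the compressed air unit listed in [2] are rated 10 MW/100 MWh and 300 MW/3000 MWh. Treat both as ideal, with the same $\Delta_i$. Their terms $b_i$ are then in the ratio $1:30$. In these units the OMG constant is $31$ and the optimal constant is $2\sqrt{30}\approx10.95$. One five-valued digit held by the battery already gives $5+30/5=11$.

### B. Path Network

Let $b=(27,1,1)$ on a path. Take $K_{12}=9$, $K_{23}=3$ and $K_{21}=K_{32}=1$. Each bus contributes $3$, so the constant falls from $29$ to $9$. Bus 3 relieves bus 1, although neither reads the other's meter.

More generally, let $b=(\beta,1,\dots,1)$. The OMG constant is $n+\beta-1$. The optimal constant is $n\beta^{1/n}$, which is $n+\ln\beta+o(1)$ for large $n$.

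## VI. Conclusion and Future Directions

For large ideal storages, regular laws and vanishing meter noise, the best worst-case constant of memoryless distribution-free control is $B(H)$. The sum in the OMG bound comes from each bus pricing energy by its own level. Sharing readings with neighbors, together with an alarm bit, turns the arithmetic mean into a geometric mean, and further sharing gains nothing.

Three questions remain open. (i) The alarm is a network-wide signal, and local alarms might suffice. (ii) Theorem 4 also applies when irregular laws are admitted, but Theorem 1 does not, so the constant over all laws is undetermined for dissimilar storages. (iii) With self-discharge, holding a digit in a high level wastes energy, and the optimal constant should change.

## Appendix A: Proof of Theorem 1

The argument has three steps:

1. One tile traps the level for an exponentially long time.
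2. After any alarm, this trap is reached with at least inverse polynomial probability.
3. Alarms are therefore rare, and a drift bound controls the other periods.

Distances are in the supremum norm, and $N$ is large. Constants $c,C>0$ may depend on everything except $N$ and $T$.

Feasibility is immediate. In an alarm period the cancellation rule protects the bounds. In any other period the level is at distance $\Theta(N)$ from the boundary of $\mathcal S_N$.

On a given tile the digits are fixed. The price vector is then an affine function $\pi(y)$, which we extend to $\mathbb R^n$. Its Jacobian is $-\operatorname{diag}(\alpha_i)$, where

$$\alpha_i=\frac{1+2\varepsilon}{1-2\varepsilon}\cdot\frac{\Delta_im_i}{NS_iK_i}.\tag{4}$$

For each bus, choose a price interval that contained $\pi_i^\star$ before it was extended. The labels of these intervals fix all digits, and hence a tile $\mathcal T$. This tile contains a point $s^\star$ with $\pi(s^\star)=\pi^\star$, at distance $\Theta(N)$ from each face. Put

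$$\Phi(s)=\tfrac12\sum_i\alpha_i(s_i-s_i^\star)^2 .$$

Move each face of $\mathcal T$ inward by $h$, and let $\Phi_0=\Theta(N)$ be the minimum of $\Phi$ on the boundary of the smaller box. It is attained at a point $x^0=s^\star+\varrho\nu$, where $\nu$ is a signed coordinate vector and $\varrho=\Theta(N)$. If $\Phi(s)\le\Phi_0$, the reading lies in $\mathcal T$.

**Lemma 5 (Trapping).** *If the level is within $v/8$ of $x^0-(v/2)\nu$, then with probability at least $c$ there is no alarm in the next $e^{cN}$ periods.*

*Proof.* Since $\alpha_i\varrho=\Theta(1)$ for all $i$, the starting level has $\Phi\le\Phi_0-c_1$ for a constant $c_1>0$. While $\Phi(s)\le\Phi_0$,

$$\Phi(s+u)-\Phi(s)=(\pi^\star-\pi(y))\cdot u+O(1/N),$$

which is bounded. The action minimizes $G(u,\omega)-\pi(y)\cdot u$, so

$$q^\star\le\mathbb E[G(u,\omega)-\pi^\star\cdot u\mid s,y]=q(\pi(y))-(\pi^\star-\pi(y))\cdot\mathbb E[u\mid s,y].$$

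The drift of $\Phi$ is therefore at most $q(\pi(y))-q^\star+O(1/N)$.

If $\Phi_0/2\le\Phi(s)\le\Phi_0$, then $\pi(y)$ lies in a fixed compact set that excludes $\pi^\star$. By regularity, the drift is then at most a negative constant. Hence, for a small constant $\kappa>0$, the function $e^{\kappa\Phi}$ has nonpositive drift on this range. Below this range, one step increases it by at most $Ce^{\kappa\Phi_0/2}$.

Stop when $\Phi$ first exceeds $\Phi_0$. By Markov's inequality, this happens within $t$ periods with probability at most $e^{-\kappa c_1}+Cte^{-\kappa\Phi_0/2}$. Take $t=\lfloor e^{\kappa\Phi_0/4}\rfloor$. ∎

**Lemma 6 (Search).** *From any alarm period, with probability at least $N^{-C}$, the level comes within $v/8$ of $x^0-(v/2)\nu$ in at most $N^3$ periods.*

*Proof.* Let the *clearance* $d(x)$ be the distance from $x$ to the union of the tiles and the boundary of $\mathcal S_N$. Put $W=(\varepsilon/2)\min_iNS_i/m_i$, so that every gap has length at least $2W$. We first construct a route in three legs.

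(i) Some reading $y_i$ lies outside the level intervals. Move coordinate $i$ at unit speed into the corresponding gap until it is at least $W$ from the level intervals. At the same time, move inward at unit speed each coordinate that is within $W$ of an end of its range, until it is $W$ away. At time $t$ the clearance is at least $\min(t-h,W)$.

(ii) Travel to $x^0+(h+W)\nu$ along a path of length $O(N)$ and clearance at least $W$. Such a path exists because every point of clearance at least $W$ can be joined in this way to $(W,\dots,W)$. Hold fixed a coordinate that is at least $W$ from the level intervals, move the others to $W$, and then move the held coordinate. This uses $n\ge2$.

(iii) Move along $-\nu$ to $x^0-(v/2)\nu$.

The level can follow this route by two kinds of transition.

*Short steps.* Suppose the alarm is raised and the level is within $v/8$ of a waypoint. Suppose the next waypoint is at most $3v/4$ from that one and at least $v/4$ from the boundary. With probability $8^{-n}$, the drawn step leads to within $v/8$ of the next waypoint. No coordinate of such a step is canceled, because $h<v/16$. If the new waypoint is at least $v/4-h$ from the tiles, the alarm is certain to be raised again.

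*Long moves.* Where $d>v+2h$, the level performs a random walk with uniform steps. By Donsker's theorem there are $r_0>v+2h$ and $c>0$ with the following property for all $r\ge r_0$. A walk started within $2r$ of a point $x$ has probability at least $c$ of staying within $3r$ of $x$ for $\lceil r^2\rceil$ steps and ending within $r/2$ of $x$. This applies to the level whenever $d(x)=4r$.

Start with short steps between waypoints spaced $3v/4$ along the route, until the clearance bound in (i) exceeds $4r_0$. This takes a bounded number of steps.

Continue with long moves as far as $x^0+(h+4r_0)\nu$. After waypoint $x_j$, place $x_{j+1}$ at arc length $r_j=d(x_j)/4$ further on, or at the end of this portion if that is nearer. Then $r_{j+1}\ge3r_j/4$, so a point within $r_j/2$ of $x_j$ is within $2r_{j+1}$ of $x_{j+1}$. The integral of $1/d$ over this portion is $O(\log N)$, and each full spacing contributes at least $1/5$ to it. There are thus $O(\log N)$ long moves, each lasting $O(N^2)$ periods.

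Finish with a bounded number of short steps, first to $x^0+(h+4r_0)\nu$, then along the route to $x^0+(v/4)\nu$, and then in one step to $x^0-(v/2)\nu$. The total probability is at least $c^{O(\log N)}$. ∎

*Proof of Theorem 1.* Put $t_1=N^3$ and $t_2=\lfloor e^{cN}\rfloor$. Let $\tau_1$ be the first alarm, and let $\tau_{j+1}$ be the first alarm at or after $\tau_j+t_1$. By Lemmas 5 and 6, $\min(\tau_{j+1}-\tau_j,t_2)$ has conditional mean at least $N^{-C}t_2$. The sum of these quantities over $j$ with $\tau_j\le T$ is at most $T+t_2$. Each $j$ accounts for at most $t_1$ alarms. The expected number of alarms in $T$ periods is therefore at most

$$N^{C}(1+Te^{-cN}).\tag{5}$$

In a period without alarm, let $\Psi$ be the quadratic of the current tile with $\nabla\Psi=-\pi$ and $\Psi(0)=0$. It is $O(N)$ on $\mathcal S_N$. Then

$$G(u,\omega)=\min_{u'\in\mathcal U}[G(u',\omega)-\pi(y)\cdot u']+\Psi(s)-\Psi(s+u)+\sum_i\alpha_i\big(\tfrac12u_i^2-e_iu_i\big).$$

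The minimum has conditional mean $q(\pi(y))\le q^\star$. From $(U_i^+-u_i)(u_i+U_i^-)\ge0$ and $|u_i|\le\sigma_i^2/v$ we obtain

$$\tfrac12u_i^2-e_iu_i\le\tfrac12\Big(1+\frac{2h}v\Big)\sigma_i^2+\tfrac12(U_i^+-U_i^-)u_i .$$

The tile cannot change during a run of periods without alarm. Over each such run, the terms in $\Psi$ and the terms linear in $u$ telescope to $O(N)$. An alarm period costs $O(1)$, and there is at most one more run than there are alarms. By (5), the expected average cost over $T$ periods is at most

$$q^\star+\tfrac12\Big(1+\frac{2h}v\Big)\sum_i\alpha_i\sigma_i^2+N^C\big(T^{-1}+e^{-cN}\big).$$

Substituting (4) gives (2). ∎

## Appendix B: Proof of Theorem 4

The argument has five steps:

1. Construct a regular law $P_\theta$ for almost every shadow price $\theta$.
2. Choose $\theta$ so that the controller responds correctly only on a set of small volume.
3. Bound the sub-optimality below by the deviation from a reference action.
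4. Show that a smoothed version of the level stays in the small set.
5. Bound the deviation below with a transport potential.

We use the following result of Brenier [16] and McCann [17]; see also [18]. Here $|A|$ denotes volume.

**Fact.** *Let $A\subset\mathbb R^m$ be bounded and measurable with $|A|>0$, and let $Q$ be a compact box with $|Q|>0$. There is a convex function $\Psi$ on $\mathbb R^m$, with all subgradients in $Q$, such that $\det\nabla^2\Psi=|Q|/|A|$ almost everywhere on $A$.*

The distributional Hessian of a convex function is a positive semidefinite matrix-valued measure, and $\nabla^2\Psi$ denotes the density of its absolutely continuous part.

Fix $\varepsilon\in(0,1)$ and a family of $H$-controllers. A subscript $\ell$ restricts a vector to the cluster $V_\ell$.

### Step 1: The laws

The grid of depth $k$ in $\mathcal D$ has coordinates $\underline D_i+j2^{-k}\Delta_i$, for $0\le j\le2^k$. It cuts $\mathcal D$ into *cells*. Call $\theta\in\mathcal D$ *generic* if none of its coordinates is a grid value of any depth, and $\theta\cdot z$ has a unique minimizer $z(\theta)$ on $\mathcal Z$. Since $\mathcal Z$ is a polytope, almost every $\theta$ is generic, and $z(\theta)$ minimizes $\pi\cdot z$ for all $\pi$ near $\theta$.

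For generic $\theta$, we draw $\omega$ together with a *reference action* $\xi\in\mathcal U$ in one of two ways.

- In a *probe of depth $k$*, all $\delta_i=-\bar\delta$ and $p$ is uniform on the grid of depth $k$. Set $\xi_i=U_i^+$ if $p_i<\theta_i$, and $\xi_i=-U_i^-$ otherwise. Every argument of $g_i$ is nonnegative, so $G(u,\omega)$ equals $p\cdot u$ plus a term free of $u$.
- In a *balancing draw* with a given $\xi$, set $p_i=\overline D_i$ for all $i$ and $\delta=z(\theta)+\xi$. Then $G(\xi,\omega)\le0$. For $\pi\in\mathcal D$ near $\theta$, the bound $g_i(r;\overline D_i)\ge\pi_ir$ gives $G(u,\omega)\ge\pi\cdot(u-\xi)$. Hence $\xi$ minimizes $G(u,\omega)-\pi\cdot u$.

The law $P_\theta$ is the following mixture, with a small parameter $\eta>0$.

- With probability $\eta_k=\eta\,2^{-4^k}/\sum_{j\ge1}2^{-4^j}$, use a probe of depth $k$, for each $k\ge1$.
- With probability $\eta$, use a balancing draw with $\xi$ uniform on $[-v,v]^n$.
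- With probability $1-2\eta$, use a balancing draw with independent $\xi_i\in\{-U_i^-,U_i^+\}$. Choose their means, which are $O(\eta)$, so that $\mathbb E\xi=0$ for the whole mixture.

A variable on $\{-U_i^-,U_i^+\}$ with mean $\mu$ has variance $(U_i^+-\mu)(U_i^-+\mu)$. We can therefore fix $\eta$, independently of $\theta$, so that

$$\mathbb E\,\xi\xi^{\mathsf T}\succeq(1-\varepsilon)\operatorname{diag}(\sigma_i^2).\tag{6}$$

For every $\pi$ we have $q(\pi)\le\mathbb E[G(\xi,\omega)-\pi\cdot\xi]=\mathbb EG(\xi,\omega)$, with equality at $\pi=\theta$. If $\pi_i\ne\theta_i$, some grid value lies strictly between them. Probes with this value of $p_i$ have positive probability and make the inequality strict. Thus $P_\theta$ is regular, and $q^\star=\mathbb EG(\xi,\omega)$.

### Step 2: The choice of $\theta$

Take $N=2^{2\cdot4^k}$ and let $k\to\infty$. Then $\eta_k=\Theta(N^{-1/2})$ and $\sum_{j>k}\eta_j=O(N^{-2})$.

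On a probe, program (1) and its least-norm rule separate across buses. The part $\hat u_\ell$ of its solution therefore depends only on $(y_\ell,\omega,\zeta)$. We define $\hat u_\ell$ in this way whether or not the alarm is raised.

Let $a$ be one of the $2^{kn_\ell}$ cells of depth $k$ in the coordinates $V_\ell$. On probes of depth $k$, all generic $\theta$ with $\theta_\ell\in a$ have the same reference action $\xi^a(p)$ on $V_\ell$. For $x\in\mathbb R^{n_\ell}$ define

$$F_a(x)=\mathbb E\,\|\hat u_\ell(x+e_\ell,\omega,\zeta)-\xi^a(p)\|_1,\qquad f_a=\min\big(1,\,2^{k+1}F_a/v\big),$$

where $\omega$ is a probe of depth $k$. These functions do not depend on $\theta$. Shifting the noise by a vector $x'$ changes its law by at most $\|x'\|_1/(2h)$ in total variation. Hence $f_a$ is $O(2^k)$-Lipschitz.

Two distinct cells $a,a'$ are separated by a grid value in some coordinate $i$. With probability $1/(2^k+1)$, $p_i$ takes this value, and the two reference actions then differ by at least $2v$. Thus $F_a+F_{a'}\ge v2^{-k}$ everywhere. It follows that the sets

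$$A_a=\Big\{x\in\prod_{i\in V_\ell}\big[-\sqrt N,\,NS_i+\sqrt N\big]:\ f_a(x)<1\Big\}$$

are pairwise disjoint. For large $k$, at least a fraction $\varepsilon/3$ of the cells must therefore satisfy

$$|A_a|\le(1+\varepsilon)\,2^{-kn_\ell}\prod_{i\in V_\ell}NS_i .\tag{7}$$

The set of $\theta$ whose cells satisfy (7) in every cluster has relative volume at least $(\varepsilon/3)^L$. The set of $\theta$ for which this happens for infinitely many $k$ then has at least the same volume. Fix a generic $\theta$ in it, and restrict $k$ to those depths. Write $A_\ell$, $F_\ell$ and $f_\ell$ for the objects belonging to the cell of $\theta_\ell$.

### Step 3: The cost of deviating

Run the controller under $P_\theta$. Choose $T\ge N^3$ so large that the expected average cost over $T$ periods is at most $J_N+N^{-2}$. Let $\tau$ be independent and uniform on $\{1,\dots,T\}$, and put

$$X_j=s(\tau+j),\qquad \xi^{(j)}=\xi(\tau+j),\qquad d_j=u(\tau+j)-\xi^{(j)} .$$

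The vectors $\xi^{(0)},\xi^{(1)},\dots$ are i.i.d. and independent of $X_0$. The laws of $(X_j,d_j)$ and $(X_0,d_0)$ differ by at most $j/T$ in total variation. Define

$$w_i=2^{-k}\Delta_i,\qquad\|x\|_w=\tfrac12\sum_iw_i|x_i|,\qquad\Lambda=\mathbb E\|d_0\|_w .$$

Let $\theta^k$ be the center of the cell of depth $k$ containing $\theta$. For large $k$, except on probes deeper than $k$, the action $\xi$ minimizes $G(u,\omega)-\pi\cdot u$ for every $\pi$ in this cell. Maximizing over such $\pi$ gives

$$G(u,\omega)-G(\xi,\omega)\ge\theta^k\cdot(u-\xi)+\|u-\xi\|_w .$$

Deeper probes have probability $O(N^{-2})$, and both sides are bounded. Also $\mathbb E\xi=0$ and $\mathbb Eu(\tau)=O(N/T)$. Taking expectations,

$$J_N-q^\star\ge\Lambda-O(N^{-2}).\tag{8}$$

If $N\Lambda$ is unbounded, (8) and Lemma 3 prove the theorem. Assume it is bounded. Then, for each fixed $j$,

$$\mathbb E\|d_j\|_1=O(2^k/N).\tag{9}$$

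### Step 4: Confinement

In an alarm period the action is chosen independently of the current $\xi$. The uniform component of $\xi$ gives $\mathbb E\|x-\xi\|_1\ge\eta v/2$ for every $x$. By (9), the probability of an alarm at time $\tau$ is $O(2^k/N)$.

The draw at time $\tau$ is independent of $X_0$ and of the current $e$ and $\zeta$. Regarding $F_\ell$ and $f_\ell$ as functions on $\mathbb R^n$, we get

$$\eta_k\,\mathbb EF_\ell(X_0)\le\mathbb E\|d_0\|_1+O\big(\mathbb P(\text{alarm at }\tau)\big).$$

Hence $\mathbb Ef_\ell(X_0)=O(4^kN^{-1/2})\to0$.

Fix $\rho>0$. Let $Y$ be an independent vector with density $\psi(x)\propto\exp\big(-\sqrt{1+\|x\|_2^2}/\rho\big)$. For fixed $t$, put $Z_t=\xi^{(0)}+\dots+\xi^{(t-1)}$, and let $\beta_t$ be the total variation distance between $Z_t+Y$ and $Z_t$. It does not depend on $k$.

By (9) and the Lipschitz bound, exchanging $X_t$ and $X_0+Z_t$ inside $f_\ell$ changes an expectation by $O(4^k/N)$. Therefore

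$$\begin{aligned}
\mathbb Ef_\ell(X_0+Y)&=\mathbb Ef_\ell(X_t+Y)+o(1)\\
&=\mathbb Ef_\ell(X_0+Z_t+Y)+o(1)\\
&\le\mathbb Ef_\ell(X_0+Z_t)+\beta_t+o(1)\\
&=\mathbb Ef_\ell(X_t)+\beta_t+o(1)=\beta_t+o(1).
\end{aligned}$$

The sum $Z_t$ contains a $\mathrm{Binomial}(t,\eta)$ number of uniform summands. A sum of $j$ of them has independent unimodal coordinates, each with density $O(j^{-1/2})$. Shifting it by $x$ changes its law by $O(\|x\|_1j^{-1/2})$ in total variation. Thus $\beta_t\to0$ as $t\to\infty$, and so $\mathbb Ef_\ell(X_0+Y)\to0$. Since also $\mathbb P(\|Y\|_\infty>\sqrt N)\to0$,

$$\mathbb P\big((X_0+Y)_\ell\in A_\ell\big)\to1\quad\text{for every }\ell.\tag{10}$$

In particular $|A_\ell|>0$ for large $k$.

### Step 5: The transport potential

Apply the Fact to $A_\ell$ and $Q_\ell=\prod_{i\in V_\ell}[-w_i/2,w_i/2]$ to obtain $\Psi_\ell$. Put

$$\Psi(x)=\sum_\ell\Psi_\ell(x_\ell),\qquad\bar\Psi(x)=\mathbb E\Psi(x+Y).$$

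The function $\bar\Psi$ is smooth and is 1-Lipschitz for $\|\cdot\|_w$. We have $X_1=X_0+\xi^{(0)}+d_0$, and $\mathbb E\bar\Psi(X_1)-\mathbb E\bar\Psi(X_0)=O(N/T)$ by telescoping. Hence

$$\Lambda\ge\mathbb E\big[\bar\Psi(X_0+\xi^{(0)})-\bar\Psi(X_0)\big]-O(N^{-2}).\tag{11}$$

Let $\bar u=\max_{u\in\mathcal U}\|u\|_2$. The Hessian of $\bar\Psi$ is the convolution of $\psi$ with the Hessian measure of $\Psi$. A shift of length at most $\bar u$ reduces $\psi$ by at most the factor $e^{-\bar u/\rho}$. Discarding the singular part of the measure, which is positive semidefinite, gives

$$\nabla^2\bar\Psi(x+x')\succeq e^{-\bar u/\rho}\,\mathbb E\nabla^2\Psi(x+Y)\qquad\text{for }\|x'\|_2\le\bar u .$$

Apply Taylor's formula in (11). The linear term has mean zero, so (6) yields

$$\Lambda\ge\tfrac12(1-\varepsilon)e^{-\bar u/\rho}\sum_\ell\mathbb E\sum_{i\in V_\ell}\sigma_i^2\,\partial_{ii}\Psi_\ell\big((X_0+Y)_\ell\big)-O(N^{-2}).$$

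The inner sum is nonnegative almost everywhere. Almost everywhere on $A_\ell$, the arithmetic–geometric mean inequality for eigenvalues and (7) bound it below by

$$n_\ell\Big(\det\nabla^2\Psi_\ell\prod_{i\in V_\ell}\sigma_i^2\Big)^{1/n_\ell}=n_\ell\Big(\frac{\prod_{i\in V_\ell}\sigma_i^2w_i}{|A_\ell|}\Big)^{1/n_\ell}\ge\frac{2n_\ell\,\bar b_\ell}{(1+\varepsilon)N}.$$

The vector $X_0+Y$ has a density, so null sets can be ignored. Combining this with (10), (8) and Lemma 3, under $P_\theta$ we have

$$\limsup_{N\to\infty}N\,(J_N-J_N^\star)\ge\frac{1-\varepsilon}{1+\varepsilon}\,e^{-\bar u/\rho}\,B(H).$$

Letting $\rho\to\infty$ and then $\varepsilon\to0$ gives $R\ge B(H)$. ∎
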